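\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools,stmaryrd,bm}
\usepackage[margin=1.0in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand\B{\mathbb B}
\newcommand\R{\mathbb R}
\newcommand\PP{\mathbb P}
\newcommand\E{\mathbb E}
\newcommand\Ind{\boldsymbol 1}
\newcommand\bx{\bm{x}}
\newcommand\bu{\bm{u}}
\newcommand\bv{\bm{v}}
\newcommand\bs{\bm{\sigma}}
\newcommand\bt{\bm{\tau}}
\newcommand\dd{\mathrm{d}}
\newcommand\ii{\mathrm{i}}
\DeclareMathOperator{\Tr}{Tr}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of the Hessian edge bound for spherical spin glasses with sub-Gaussian disorder}
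\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider mixed spherical spin glasses whose mixture has radius of convergence greater than one and whose couplings are independent, with mean zero and variance one. A theorem of Ho~\cite{Ho} states that, under a uniform logarithmic Sobolev inequality, a positive fraction of the Hessian eigenvalues lies near or below the left edge of the semicircle at all points of the ball, with exponentially high probability in large dimension. We give a short proof of this theorem. It requires only uniformly sub-Gaussian couplings, and it shows that the failure probability decays faster than any exponential.

The main step is a Lindeberg comparison between the Laplace transform of a smoothed eigenvalue count and its GOE counterpart. This one estimate takes the place of both the moment method and the concentration inequality for the disorder.
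\end{abstract}

\section{Introduction}

The Hessian descent algorithm of Subag~\cite{Subag} looks for low values of a spherical spin glass Hamiltonian by moving from the center of the ball to its boundary in small steps of very negative curvature. Its path depends on the disorder, so the analysis calls for such directions at every point of the ball. Subag proved that they exist when the disorder is Gaussian, in which case the Hessian at a fixed point is a multiple of a GOE matrix. Ho~\cite{Ho} extended the statement to disorder with a uniform logarithmic Sobolev inequality. The entries of the Hessian are then dependent, and most of~\cite{Ho} is a combinatorial analysis of its trace moments.

The purpose of this note is to prove Ho's theorem without computing any trace moment. We exchange the couplings for Gaussian ones, one at a time, inside an exponential. The total cost is a factor $e^{O(\sqrt N)}$, which is too small to matter in a union bound over a net. The logarithmic Sobolev inequality enters only through the tail bound that it implies, so discrete disorder such as random signs is covered as well.

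\subsection{Definitions and result}

Fix real numbers $(\gamma_p)_{p\geq2}$ such that $\xi(z)=\sum_{p\geq2}\gamma_p^2z^p$ has radius of convergence greater than $1$. On the ball $\bm B^N=\{\bx\in\R^N:\norm{\bx}\leq\sqrt N\}$, consider the Hamiltonian
\[
H_N(\bx)=\sum_{p=2}^\infty\frac{\gamma_p}{N^{(p-1)/2}}\sum_{i_1,\ldots,i_p=1}^NJ^{(p)}_{i_1,\ldots,i_p}x_{i_1}\cdots x_{i_p}.
\]
The couplings $J^{(p)}_{i_1,\ldots,i_p}$ are independent, centered and of variance $1$. Their laws may differ, subject to the following standing assumption.
\begin{enumerate}
\item[(SG)] \emph{Sub-Gaussianity.} There is $K\geq1$, independent of $N$, such that every coupling $J$ satisfies $\E e^{sJ}\leq e^{Ks^2/2}$ for all $s\in\R$.
\end{enumerate}
The hypothesis of~\cite{Ho}, written with the usual normalization, is as follows.
\begin{enumerate}
\item[(LS)] \emph{Uniform logarithmic Sobolev bound.} There is $K$, independent of $N$, such that every coupling $J$ satisfies $\E[\varphi(J)^2\log\varphi(J)^2]\leq2K\,\E[\varphi'(J)^2]$ for all differentiable $\varphi$ with $\E[\varphi(J)^2]=1$.
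\end{enumerate}
Condition (LS) implies Condition (SG) by the classical argument of Herbst (see Section~5.1 of~\cite{Ledoux}).

Write $\nabla_E^2H_N(\bx)$ for the matrix of second partial derivatives, $P_{\bx}$ for the orthogonal projection onto the hyperplane $\bx^\perp$, and
\[
\nabla^2H_N(\bx)=P_{\bx}\nabla_E^2H_N(\bx)P_{\bx}.
\]
At the origin, $\bm 0^\perp$ stands for an arbitrary fixed hyperplane; the proof also applies to the convention $P_{\bm0}=I$. Let $\mu_{N,\bx}$ be the empirical distribution of the $N$ eigenvalues of $\nabla^2H_N(\bx)$, and put $\rho_{\bx}=\norm{\bx}^2/N$.

\begin{theorem}[Uniform control on the edge]\label{thm:edge}
Assume Condition \textup{(SG)}, which holds in particular under Condition \textup{(LS)}. For every $\varepsilon>0$ there is $\delta>0$, depending only on $\varepsilon$ and $\xi''(1)$, such that for every $c>0$ and all $N\geq N_0(\varepsilon,c,\xi,K)$,
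\[
\PP\Big(\forall\bx\in\bm B^N:\ \mu_{N,\bx}\big((-\infty,-2\xi''(\rho_{\bx})^{1/2}+\varepsilon]\big)\geq\delta\Big)\geq1-e^{-cN}.
\]
\end{theorem}

\begin{remark}
Theorem~1.1 of~\cite{Ho} is this bound under Condition (LS), for some $c>0$. The restriction to large $N$ is implicit there and cannot be dropped. Indeed, for $N=1$ the projected Hessian vanishes, so the event is empty whenever $\varepsilon<2\xi''(1)^{1/2}$.
\end{remark}

\subsection{Implications for the Hessian descent algorithm}

Subag's analysis~\cite{Subag} now applies under Condition (SG). Fix a number of steps $k$, suppose that $\delta N\geq2$, and work on the events of Theorem~\ref{thm:edge} and Proposition~\ref{prop:Lip} below. Set $\bx_0=\bm0$ and $\bx_{j+1}=\bx_j+\sqrt{N/k}\,\bv_j$. Here $\bv_j$ minimizes $\langle\bv,\nabla_E^2H_N(\bx_j)\bv\rangle$ over unit vectors $\bv\in\bx_j^\perp$, with its sign chosen so that $\langle\nabla H_N(\bx_j),\bv_j\rangle\leq0$. Then $\rho_{\bx_j}=j/k$, and a Taylor expansion at each step gives
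\[
\frac{H_N(\bx_k)}N\leq-\frac1k\sum_{j=0}^{k-1}\xi''(j/k)^{1/2}+\frac\varepsilon2+\frac R{6\sqrt k},
\]
with $R$ as in Proposition~\ref{prop:Lip}. As $k\to\infty$ and $\varepsilon\to0$, the right-hand side tends to $-\int_0^1\xi''(q)^{1/2}\,\dd q$, the value reached for Gaussian disorder. We refer to Section~1.2 of~\cite{Ho} for the relation between this value and the ground state of full-RSB models, which rests on the universality theorem of Sawhney and Sellke~\cite{SS}.

\subsection{Proof strategy}

As in~\cite{Subag} and~\cite{Ho}, the Lipschitz continuity of the Euclidean Hessian reduces the problem to a net of $e^{O(N)}$ points. At each of these points we need a failure probability $e^{-cN}$, where $c$ can be taken as large as we wish while $\delta$ stays fixed.

Earlier work treats the mean and the fluctuations of the spectrum separately. In~\cite{Ho}, the mean spectral distribution of a truncated model is found by the moment method, the fluctuations are bounded through Condition (LS), and the truncation error is estimated afterwards. For pure models, Chen, Lu and Sen (Section~4 of~\cite{CLS}) obtain superexponential concentration of regularized log-determinants under Condition (SG) from a convex concentration inequality. They identify the mean by quoting Ho's moment computation. A semicircular law for contractions of random tensors against fixed vectors was proved earlier by Au and Garza-Vargas~\cite{AG}.

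We never identify the mean. Instead, we combine two observations.
\begin{enumerate}
\item At a fixed point, the Hessian is a sum $\sum_\alpha J_\alpha B_\alpha$ over all couplings, with deterministic matrices $B_\alpha$. For a smooth test function $f$, making $J_\alpha$ Gaussian changes $\E\exp\Tr f(\text{Hessian})$ by a factor $1+O(\norm{B_\alpha}_*^3)$, where $\norm{\cdot}_*$ is the trace norm.
\item One has $\sum_\alpha\norm{B_\alpha}_*^3=O(\sqrt N)$ at \emph{every} point of the ball, however localized, and for the whole mixture at once.
\end{enumerate}
Taking for $f$ a large negative multiple of a bump function at the edge, we get the required probability bound from Markov's inequality. The only random matrix input is the classical estimate~\eqref{eq:GOE} for the GOE.

The tools behind the first observation are known. Chatterjee~\cite{Chatterjee} applied Lindeberg's method to spectral statistics, and Dembo, Lubetzky and Zeitouni~\cite{DLZ} used it at the exponential scale to transfer Gaussian large deviation bounds for spin glass dynamics. The closest precedent is the multiplicative Lindeberg principle of Kim~\cite{Kim}. It concerns a regularized Kac--Rice weight of the pure model at delocalized points, and this weight contains $\exp\Tr f(\text{Hessian})$ as a factor. Lemmas~\ref{lem:Lindeberg} and~\ref{lem:trace} are elementary versions of tools used there. What we add is that the Hessian alone requires no delocalization, and that the comparison then suffices for Theorem~\ref{thm:edge}.

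\paragraph{Outline.} Section~\ref{sec:reg} contains the Lipschitz estimate and Section~\ref{sec:univ} the comparison with the GOE. We deduce the bound at a fixed point in Section~\ref{sec:edge} and pass to the whole ball in Section~\ref{sec:main}.

\subsection{Notation}

We work on the closed unit ball $\B^N$, with $\bx=\sqrt N\bs$. For $\alpha=(i_1,\ldots,i_p)\in\llbracket1,N\rrbracket^p$, write $\abs\alpha=p$, $J_\alpha=J^{(p)}_{i_1,\ldots,i_p}$ and $\bs^\alpha=\sigma_{i_1}\cdots\sigma_{i_p}$. Set
\begin{equation}\label{eq:A}
A(\bs)\coloneqq(\nabla_E^2H_N)(\sqrt N\bs)=\frac1{\sqrt N}\sum_{p\geq2}\gamma_p\sum_{\abs\alpha=p}J_\alpha\nabla_E^2\bs^\alpha,
\qquad r(\bs)\coloneqq\xi''(\norm{\bs}^2)^{1/2}.
\end{equation}
For each $\bs$, fix an $N\times(N-1)$ matrix $U_{\bs}$ whose columns form an orthonormal basis of $\bs^\perp$, and let $A^\perp(\bs)=U_{\bs}^\intercal A(\bs)U_{\bs}$. The spectrum of $\nabla^2H_N(\bx)$ is that of $A^\perp(\bs)$ with one zero added.

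For a symmetric matrix $M$, let $n(M,y)$ be the number of its eigenvalues in $(-\infty,y]$. Cauchy's interlacing theorem gives
\begin{equation}\label{eq:interlace}
n(A(\bs),y)-1\leq n(A^\perp(\bs),y)\leq n(A(\bs),y).
\end{equation}
The trace norm $\norm\cdot_*$ is the sum of the singular values. The constant $\Gamma\coloneqq\sum_{p\geq2}\abs{\gamma_p}p^4$ is finite because $\gamma_p$ decays exponentially. Finally, recall that $\B^N$ contains a $\theta$-net with at most $(1+2/\theta)^N$ points (Corollary~4.2.13 in~\cite{Vershynin}).

\section{Regularity of the Hamiltonian}\label{sec:reg}

We need a single regularity estimate. It comes from the standard covering bound for the norm of a random tensor, as in~\cite{TS}.

\begin{proposition}\label{prop:Lip}
Let $c\geq1$ and $R=6\Gamma\sqrt{cK}$. With probability at least $1-e^{-2cN}$,
\[
\norm{A(\bs)-A(\bt)}_{op}\leq R\norm{\bs-\bt}\qquad\text{for all }\bs,\bt\in\B^N.
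\]
\end{proposition}

\begin{proof}
View $J^{(p)}$ as a $p$-linear form, and let $\norm{J^{(p)}}$ be its maximum on $(\B^N)^p$. Take a $\frac1{2p}$-net $T$ of $\B^N$ with $\abs T\leq(1+4p)^N\leq e^{2pN}$. Moving the $p$ arguments to the net one by one changes the value of the form by at most $\frac12\norm{J^{(p)}}$, so $\norm{J^{(p)}}\leq2\max_{T^p}J^{(p)}$. By independence and Condition (SG), the value at a fixed element of $T^p$ exceeds $t>0$ with probability at most $e^{-t^2/(2K)}$. Hence
\begin{equation}\label{eq:tensor}
\PP\big(\norm{J^{(p)}}>6p\sqrt{cKN}\big)\leq e^{2p^2N-9cp^2N/2}\leq e^{-2cp^2N}.
\end{equation}
The sum of these bounds over $p\geq2$ is at most $e^{-2cN}$.

For a unit vector $\bv$, the degree $p$ contribution to $\langle\bv,A(\bs)\bv\rangle$ is $\gamma_p/\sqrt N$ times a sum of $p(p-1)$ values of $J^{(p)}$, each with two arguments equal to $\bv$ and the others equal to $\bs$. Replacing $\bs$ by $\bt$ in one argument at a time, we find
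\[
\norm{A(\bs)-A(\bt)}_{op}\leq\frac1{\sqrt N}\sum_{p\geq2}\abs{\gamma_p}p^3\norm{J^{(p)}}\,\norm{\bs-\bt}.
\]
If none of the events in~\eqref{eq:tensor} occurs, this is at most $R\norm{\bs-\bt}$.
\end{proof}

By~\eqref{eq:tensor} and the Borel--Cantelli lemma, for fixed $N$ we have $\norm{J^{(p)}}=O(p)$ almost surely. Thus the series defining $H_N$ and its termwise derivatives converge uniformly on the ball, which justifies~\eqref{eq:A}.

\section{Spectral universality for the Hessian}\label{sec:univ}

Let $W$ be a GOE matrix of size $N-1$, normalized as the centered symmetric Gaussian matrix with $\E[W_{ij}W_{kl}]=(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})/N$. This section is devoted to the following comparison.

\begin{proposition}\label{prop:compare}
Let $f:\R\to\R$ be smooth and compactly supported. There are $C$ and $N_0$, depending only on $f$, $\xi$ and $K$, such that for all $N\geq N_0$, $\bs\in\B^N$ and $z\in\R$,
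\[
\E\exp\Tr f\big(A^\perp(\bs)+zI\big)\leq e^{C\sqrt N}\,\E\exp\Tr f\big(r(\bs)W+zI\big).
\]
\end{proposition}

We prove it in Section~\ref{sec:proof compare}, after two lemmas.

\begin{lemma}\label{lem:Lindeberg}
Let $X\in\R^m$ have independent coordinates with mean $0$ and variance $1$ that satisfy the bound in Condition \textup{(SG)}, and let $g\in\R^m$ be a standard Gaussian vector. Let $F:\R^m\to\R$ be bounded and smooth, and suppose that there are $a_1,\ldots,a_m\in[0,1]$ with $\abs{\partial_i^kF}\leq a_i^k$ for all $i$ and $k=1,2,3$. Then, with $C_K=20e^{2K+1}$,
\[
\E e^{F(X)}\leq\exp\Big(C_K\sum_{i=1}^ma_i^3\Big)\,\E e^{F(g)}.
\]
\end{lemma}

\begin{proof}
First let $m=1$, and write $a=a_1$ and $h=e^F$. Since $\abs{F'}\leq1$, we have $e^{-\abs s}\leq h(s)/h(0)\leq e^{\abs s}$. Also $\abs{h'''}=\abs{F'''+3F'F''+(F')^3}\,h\leq5a^3h$. By Taylor's formula,
\[
\abs[\big]{h(s)-h(0)-h'(0)s-\tfrac12h''(0)s^2}\leq5a^3h(0)\frac{\abs s^3}6e^{\abs s}\leq5a^3h(0)e^{2\abs s}.
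\]
The first two moments of $X$ and $g$ agree, and both $\E e^{2\abs X}$ and $\E e^{2\abs g}$ are at most $2e^{2K}$. Therefore $\E h(X)\leq\E h(g)+20e^{2K}a^3h(0)$. As $\E h(g)\geq h(0)\,\E e^{-\abs g}\geq h(0)/e$, we obtain
\[
\E h(X)\leq(1+C_Ka^3)\,\E h(g).
\]
For general $m$, replace $X_i$ by $g_i$ for $i=1,\ldots,m$ in turn, each time applying this inequality conditionally on the other coordinates.
\end{proof}

\begin{lemma}\label{lem:trace}
Let $f:\R\to\R$ be smooth and compactly supported. There is $L=L(f)\geq1$ such that for real symmetric matrices $M,B$ of any common size and all $s\in\R$,
\[
\abs[\Big]{\frac{\dd^k}{\dd s^k}\Tr f(M+sB)}\leq L\norm B_*^k,\qquad k=1,2,3.
\]
\end{lemma}

\begin{proof}
Write $f(y)=\int\hat f(\omega)e^{\ii\omega y}\,\dd\omega$ and $M_s=M+sB$. Iterating Duhamel's formula gives
\[
\frac{\dd^k}{\dd s^k}e^{\ii\omega M_s}=(\ii\omega)^k\int e^{\ii t_0\omega M_s}Be^{\ii t_1\omega M_s}\cdots Be^{\ii t_k\omega M_s}\,\nu_k(\dd t),
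\]
where $\nu_k$ is the uniform probability measure on the simplex $\{t_j\geq0,\ t_0+\cdots+t_k=1\}$. The exponentials are unitary, so the trace of the integrand has modulus at most $\norm B_*\norm B_{op}^{k-1}\leq\norm B_*^k$. We may thus take $L=1+\int(1+\abs\omega^3)\abs{\hat f(\omega)}\,\dd\omega$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:compare}}\label{sec:proof compare}

Fix $\bs\in\B^N$. By~\eqref{eq:A},
\[
A^\perp(\bs)=\sum_\alpha J_\alpha B_\alpha,\qquad B_\alpha\coloneqq\frac{\gamma_{\abs\alpha}}{\sqrt N}\,U_{\bs}^\intercal(\nabla_E^2\bs^\alpha)U_{\bs},
\]
where the sum is taken degree by degree.

\paragraph{Size of the coefficients.} Let $\alpha=(i_1,\ldots,i_p)$. The product rule gives
\[
\nabla_E^2\bs^\alpha=\sum_{a\neq b}\Big(\prod_{\ell\neq a,b}\sigma_{i_\ell}\Big)\bm e_{i_a}\bm e_{i_b}^\intercal,
\qquad\text{so}\qquad
\norm{B_\alpha}_*\leq\frac{\abs{\gamma_p}}{\sqrt N}\sum_{a\neq b}\prod_{\ell\neq a,b}\abs{\sigma_{i_\ell}}.
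\]
Here $a,b,\ell$ range over $\llbracket1,p\rrbracket$, and $(\bm e_i)$ is the standard basis. For fixed $p$ and $a\neq b$, the indices $i_a$ and $i_b$ do not appear in the product, whence
\[
\sum_{\abs\alpha=p}\prod_{\ell\neq a,b}\abs{\sigma_{i_\ell}}^3=N^2\Big(\sum_{i=1}^N\abs{\sigma_i}^3\Big)^{p-2}\leq N^2.
\]
Using $\abs{\sigma_i}\leq1$ for the first bound and the triangle inequality in $\ell^3$ for the second, we conclude that
\begin{equation}\label{eq:influence}
\sup_\alpha\norm{B_\alpha}_*\leq\frac\Gamma{\sqrt N},
\qquad
\sum_\alpha\norm{B_\alpha}_*^3\leq\Big(\sum_{p\geq2}\frac{\abs{\gamma_p}}{\sqrt N}\,p^2N^{2/3}\Big)^3\leq\Gamma^3\sqrt N.
\end{equation}

\paragraph{Replacement.} Let $(g_\alpha)$ be independent standard Gaussian variables, and let $N\geq(L\Gamma)^2$. For $p\geq2$, consider $F(y)=\Tr f(\sum_{\abs\alpha\leq p}y_\alpha B_\alpha+zI)$. By Lemma~\ref{lem:trace} and~\eqref{eq:influence}, Lemma~\ref{lem:Lindeberg} applies with $a_\alpha=L\norm{B_\alpha}_*\leq1$. With $C=C_KL^3\Gamma^3$, it yields
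\[
\E\exp\Tr f\Big(\sum_{\abs\alpha\leq p}J_\alpha B_\alpha+zI\Big)\leq e^{C\sqrt N}\,\E\exp\Tr f\Big(\sum_{\abs\alpha\leq p}g_\alpha B_\alpha+zI\Big).
\]
Since $C$ does not depend on $p$, bounded convergence gives the same inequality for the full sums.

\paragraph{The Gaussian sum.} It remains to check the familiar fact that $G=\sum_\alpha g_\alpha B_\alpha$ has the law of $r(\bs)W$. Let $\bu_1,\ldots,\bu_{N-1}$ be the columns of $U_{\bs}$. Differentiating the identity $\sum_\alpha\gamma_{\abs\alpha}^2\bs^\alpha\bt^\alpha=\xi(\langle\bs,\bt\rangle)$ in the first variable along the fixed vectors $\bu_i,\bu_j$, we get
\[
\sum_\alpha\gamma_{\abs\alpha}^2\,(\partial_{\bu_i}\partial_{\bu_j}\bs^\alpha)\,\bt^\alpha=\xi''(\langle\bs,\bt\rangle)\langle\bu_i,\bt\rangle\langle\bu_j,\bt\rangle.
\]
Now differentiate in $\bt$ along $\bu_k,\bu_l$ and set $\bt=\bs$. The last two factors vanish at $\bt=\bs$, so each of them must receive one derivative. This gives $N\,\E[G_{ij}G_{kl}]=r(\bs)^2(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})$, which determines the law of the centered Gaussian matrix $G$. \qed

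\section{Uniform control on the edge}\label{sec:edge}

We now bound the failure probability at one point, uniformly in its position.

\begin{proposition}\label{prop:point}
For every $\varepsilon>0$ there is $\delta>0$, depending only on $\varepsilon$ and $\xi''(1)$, such that for every $c'>0$ and all $N\geq N_0(\varepsilon,c',\xi,K)$,
\[
\sup_{\bs\in\B^N}\PP\Big(n\big(A^\perp(\bs),-2r(\bs)+\varepsilon/2\big)\leq2\delta N\Big)\leq e^{-c'N}.
\]
\end{proposition}

We use Wigner's theorem together with the concentration of the GOE spectrum (Theorems~2.1.1 and~2.3.5 in~\cite{AGZ}; the latter is due to Guionnet and Zeitouni~\cite{GZ}), in the following form. Let $\mu_{sc}$ be the semicircular law on $[-2,2]$. For each bounded Lipschitz function $\varphi$ and each $\delta>0$, there is $\kappa>0$ such that for all large $N$,
\begin{equation}\label{eq:GOE}
\PP\Big(\abs[\Big]{\frac1N\Tr\varphi(W)-\int\varphi\,\dd\mu_{sc}}>\delta\Big)\leq e^{-\kappa N^2}.
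\end{equation}
Normalizing by $N$ in place of $N-1$ shifts the mean of this statistic by only $O(1/N)$.

\begin{proof}[Proof of Proposition~\ref{prop:point}]
Set
\[
\eta=\frac{\varepsilon}{4(1+\xi''(1)^{1/2})},\qquad\varphi(y)=\max\Big\{0,1-\frac{\abs{y+2}}\eta\Big\},\qquad\delta=\frac14\int\varphi\,\dd\mu_{sc}>0.
\]
Choose a smooth $f$ with $\Ind_{[-\varepsilon/4,\varepsilon/4]}\leq f\leq\Ind_{[-\varepsilon/2,\varepsilon/2]}$, and let $t=2c'/\delta$. Fix $\bs\in\B^N$ and write $r=r(\bs)$. Since $r\eta\leq\varepsilon/4$, we have $f(ry+2r)\geq\varphi(y)$ for all $y$. Hence, by~\eqref{eq:GOE},
\[
\E e^{-t\Tr f(rW+2rI)}\leq\E e^{-t\Tr\varphi(W)}\leq e^{-3t\delta N}+e^{-\kappa N^2}.
\]
On the other hand, $n(A^\perp(\bs),-2r+\varepsilon/2)\geq\Tr f(A^\perp(\bs)+2rI)$. By Markov's inequality and Proposition~\ref{prop:compare} applied to $-tf$, the probability in the statement is at most
\[
e^{2t\delta N}\,\E e^{-t\Tr f(A^\perp(\bs)+2rI)}\leq e^{C\sqrt N}\big(e^{-2c'N}+e^{4c'N-\kappa N^2}\big).
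\]
The right-hand side does not depend on $\bs$ and is at most $e^{-c'N}$ for large $N$.
\end{proof}

\section{Proof of Theorem~\ref{thm:edge}}\label{sec:main}

We may assume that $c\geq1$. Take $\delta$ from Proposition~\ref{prop:point} and $R$ from Proposition~\ref{prop:Lip}. The function $s\mapsto\xi''(s^2)^{1/2}$ is uniformly continuous on $[0,1]$, so there is $\theta>0$, independent of $N$, such that for $\bs,\bt\in\B^N$,
\begin{equation}\label{eq:mesh}
\norm{\bs-\bt}\leq\theta\quad\Longrightarrow\quad R\norm{\bs-\bt}+2\abs{r(\bs)-r(\bt)}\leq\varepsilon/2.
\end{equation}
Let $T$ be a $\theta$-net of $\B^N$ with $\abs T\leq(1+2/\theta)^N$. Apply Proposition~\ref{prop:point} with $c'=2c+\log(1+2/\theta)$ and take a union bound over $T$. For large $N$, with probability at least $1-2e^{-2cN}\geq1-e^{-cN}$, the conclusion of Proposition~\ref{prop:Lip} holds and
\[
n\big(A^\perp(\bt),-2r(\bt)+\varepsilon/2\big)>2\delta N\qquad\text{for all }\bt\in T.
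\]
On this event, let $\bx=\sqrt N\bs\in\bm B^N$ be arbitrary, and pick $\bt\in T$ with $\norm{\bs-\bt}\leq\theta$. Then
\begin{align*}
N\mu_{N,\bx}\big((-\infty,-2r(\bs)+\varepsilon]\big)
&\geq n\big(A(\bs),-2r(\bs)+\varepsilon\big)-1&&\text{by~\eqref{eq:interlace}}\\
&\geq n\big(A(\bt),-2r(\bt)+\varepsilon/2\big)-1&&\text{by Weyl's inequality and~\eqref{eq:mesh}}\\
&\geq n\big(A^\perp(\bt),-2r(\bt)+\varepsilon/2\big)-1&&\text{by~\eqref{eq:interlace}}\\
&\geq2\delta N-1.
\end{align*}
This is at least $\delta N$ once $N\geq1/\delta$. Since $r(\bs)=\xi''(\rho_{\bx})^{1/2}$, the theorem follows. \qed

\end{document}
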